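# An Optimal Balance Function for Local Minima in Ratio-Cut Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freivalds expressed the minimum ratio-cut of a graph as a nondifferentiable optimization problem whose strict local minima are within a factor of 2 of the optimum. We keep the variables, the objective and the underlying local moves, and change only the function that measures the balance of a cut. With a suitable concave function, every strict local minimum gives a cut whose ratio is within a factor $\rho^*$ of the minimum, where $1.59\le\rho^*<1.6$. We prove that no continuous function of the weight of one side of the cut achieves a smaller factor. For rational data with positive node weights, a perturbed function gives the factor $\rho^*+\varepsilon$ for all local minima, strict or not. The global minimum of the modified problem need not be an optimal cut, and no polynomial running time is claimed.

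## 1 Introduction

The ratio-cut problem, also known as sparsest cut with product demands, asks for a cut whose capacity is small compared with the product of the weights of its sides. It is used in circuit partitioning [14] and as a subroutine in many approximation algorithms [10].

The problem is NP-hard [12]. Leighton and Rao [10] approximated it within $O(\log n)$, and Arora, Rao and Vazirani [3] improved this to $O(\sqrt{\log n})$. A recent preprint [13] reports that every constant factor is NP-hard to achieve. In practice one often improves a given cut by local steps. Flow-based steps [9, 2] have guarantees relative to the cuts that are contained in, or correlated with, the starting cut.

Freivalds [6] obtained a guarantee relative to all cuts. If the ratio of a cut cannot be lowered by moving a set of nodes from one side to the other, then it is at most twice the minimum. It follows that the strict local minima of a continuous formulation, with one variable per node, are 2-approximate. The decisive inequality was checked by computer algebra, and a four-node example shows that it is tight. Hein and Setzer [7] later developed such formulations for general balance functions, and Bresson et al. [4] characterized the local minima for the Cheeger cut. We know of no earlier guarantee below 2 for these moves.

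In this paper we obtain one. The search is guided by a modified score, while its result is still judged by the ratio. This is the idea of non-oblivious local search, due to Alimonti [1] and Khanna et al. [8]; Filmus and Ward [5] used it to obtain an optimal guarantee in submodular maximization. Our score replaces the product $t(1-t)$ of the weights of the sides by a function $g(t)$ that gives a discount to unbalanced cuts. Such cuts are the intermediate steps between two crossing balanced cuts, so the discount removes the worst local minima. Too large a discount creates new bad ones.

We determine the best compromise. The optimal factor $\rho^*$ lies in $[1.59,1.6)$ and is attained by a concave solution of

$$g\Big(\frac t2\Big)+g\Big(\frac{1+t}2\Big)=g(t)\Big(1+\frac1{4\rho^*\,t(1-t)}\Big).\tag{1}$$

No continuous balance function does better, even on graphs with equal node weights (Theorem 4). An explicit polynomial of degree 10 already achieves a factor below $8/5$. The proofs need no computer algebra. For rational data with positive weights we also remove the restriction to strict local minima, at an arbitrarily small loss (Theorem 5). In the formulation of [6], non-strict local minima can be arbitrarily bad.

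The improvement has a price. The global minimum in [6] is a minimum ratio-cut, whereas for ours we guarantee only the factor $\rho^*$. As in [6], the bounds concern the quality of local minima and do not give a polynomial-time algorithm.

## 2 Problem Formulation

Let $G=(V,E)$ be an undirected graph on $n$ nodes, with capacities $c_{ij}\ge0$ and node weights $d_i\ge0$, at least two of which are positive. Write $d(A)=\sum_{i\in A}d_i$ and scale the weights so that $d(V)=1$. We name a cut by one of its sides $A$, put $A'=V\setminus A$, and denote its capacity by $C(A)$. For $0<d(A)<1$ its ratio is

$$R(A)=\frac{C(A)}{d(A)\,d(A')},$$

and $R^*$ is the minimum ratio. The capacity is symmetric and submodular:

$$C(A)=C(A'),\qquad C(A)+C(B)\ge C(A\cap B)+C(A\cup B).\tag{2}$$

**Definition 1.** *A balance function is a continuous function $g$ on $[0,1]$ that vanishes at 0 and 1 and is positive elsewhere. The score of a cut $A$ with $0<d(A)<1$ is $Q(A)=C(A)/g(d(A))$.*

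We do not require the symmetry $g(t)=g(1-t)$, so $A$ and $A'$ may have different scores.

**Definition 2.** *A neighbor of $A$ is a set $S\notin\{\emptyset,A,V\}$ with $S\subset A$ or $S\supset A$. A cut $A$ with $0<d(A)<1$ is $g$-locally minimal if*

$$C(S)\ge Q(A)\,g(d(S))\tag{3}$$

*for every neighbor $S$. It is strictly $g$-locally minimal if all these inequalities are strict.*

Inequality (3) holds automatically for $S\in\{\emptyset,A,V\}$. The choice $g(t)=t(1-t)$ gives the locally minimal cuts of [6].

**Definition 3.** *Let $\rho(g)\in[1,\infty]$ be the infimum of the numbers $\rho$ such that $R(A)\le\rho R^*$ for every graph and every $g$-locally minimal cut $A$. Put $\rho^*=\inf_g\rho(g)$.*

In this notation the result of [6] is $\rho(t(1-t))=2$.

## 3 The Optimization Problem

Let $x\in\mathbb R^n$ take the distinct values $y_0<\dots<y_k$. Its *positional cuts* are $A_j=\{i:x_i<y_j\}$, and its *gaps* are $t_j=y_j-y_{j-1}$, for $1\le j\le k$. We consider the problem

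$$\min\ F(x)=\sum_{i<j}c_{ij}|x_i-x_j|=\sum_{j=1}^k t_j\,C(A_j)\tag{4}$$

$$\text{subject to}\quad H_g(x)=\sum_{j=1}^k t_j\,g(d(A_j))=1,\qquad\sum_{i\in V}x_i=0.\tag{5}$$

The function $H_g$ is a Lovász extension [11, 7]. It is continuous, positively homogeneous, and unchanged when a constant is added to all coordinates. For $g(t)=t(1-t)$ it equals $\sum_{i<j}d_id_j|x_i-x_j|$, so that (4, 5) is the problem of [6] up to scaling.

If $0<d(A)<1$, exactly one feasible vector has $A$ as its only positional cut. We call it the characteristic vector $x^A$. The next theorem extends the correspondence of [6] to all balance functions.

**Theorem 1.** *Let $x$ be a local minimum of (4, 5) with value $\mu$.*

1. *Every positional cut of $x$ satisfies $C(A_j)=\mu g(d(A_j))$.*
2. *If $x$ is a strict local minimum, it has only one positional cut.*
3. *If $x$ has only one positional cut, that cut is $g$-locally minimal.*

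*Conversely, if $A$ is strictly $g$-locally minimal, then $x^A$ is a strict local minimum.*

*Proof.* Put $\psi(S)=C(S)-\mu g(d(S))$ and $\Psi=F-\mu H_g=\sum_jt_j\psi(A_j)$. Centering and rescaling a vector near $x$ gives a feasible vector near $x$. Hence $\Psi\ge0$ in a full neighborhood of $x$, and $\Psi(x)=0$. Each gap can be changed in both directions, which proves the first claim.

If $k\ge2$, some arbitrarily small nonzero change of the gaps preserves $H_g$. By the first claim it also preserves $F$, so $x$ is not strict.

Suppose that $A$ is the only positional cut, and let $S$ be a neighbor of $A$. For small $s>0$ the vector $x-s\mathbf 1_S$ has positional cuts $A$ and $S$, the latter with gap $s$. Thus $s\psi(S)\ge0$, which is (3).

For the converse take $\mu=Q(A)$. Every feasible $y$ near $x^A$ has $A$ as a positional cut, and its other positional cuts are neighbors of $A$. Therefore $\Psi(y)>0$ unless $y=x^A$. □

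## 4 The Quality of Locally Minimal Cuts

**Definition 4.** *A balance function is regular if it has the form*

$$g(t)=\frac{1-f(1-2t)}4,\qquad f(z)=\sum_{j\ge1}\gamma_jz^{2j},$$

*where $\gamma_j\ge0$, $\sum_j\gamma_j=1$, $\sum_j j\gamma_j<\infty$ and $\gamma_1\ge16/31$. For such $g$ and $0<t<1$ we put*

$$h(t)=\frac{g(t)}{t(1-t)},$$

$$K(t)=4\Big[g\Big(\frac t2\Big)+g\Big(\frac{1+t}2\Big)-g(t)\Big]=1+f(1-2t)-f(t)-f(1-t).$$

A regular function is symmetric, concave and Lipschitz. It satisfies $t(1-t)\le g(t)\le1/4$, and $h$ is bounded with $h\ge1$.

We will show that the worst competitor of a locally minimal cut is one that halves both of its sides. This rests on an inequality for a single power $z^m$, with $m\ge2$ even. Fix $0<a\le1/2$ and put $\alpha=1-a$ and $\delta=1-2a$. Write

$$(\alpha+a\xi)^m=\alpha^m+U_m(\xi)+X_m(\xi),\qquad(a+\alpha\eta)^m=a^m+W_m(\eta)+Y_m(\eta),$$

where $U_m,W_m$ collect the positive even powers and $X_m,Y_m$ the odd powers. All coefficients are nonnegative.

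**Lemma 1.** *Let $0\le\xi\le\eta\le1$ and $\zeta=a\xi+\alpha\eta$. If $a>3/8$, assume also that $\xi\ge\eta/2$. Then*

$$U_m(\xi)+W_m(\eta)+\alpha^2\eta\,\big(X_m(\xi)-Y_m(\eta)\big)\le\big(U_m(1)+W_m(1)\big)\zeta^2.\tag{6}$$

*Proof.* Denote the values at 1 by

$$u=U_m(1)=\frac{1+\delta^m}2-\alpha^m,\qquad w=W_m(1)=\frac{1+\delta^m}2-a^m,$$

$$v=X_m(1)=Y_m(1)=\frac{1-\delta^m}2.$$

*Step 1.* We first show that

$$W_m(\eta)-\alpha^2\eta Y_m(\eta)\le(w-\alpha^2v)\eta^2.\tag{7}$$

Let $q_j=\binom mj\alpha^ja^{m-j}$ and $s_k=q_{2k+2}-\alpha^2q_{2k+1}$. It suffices to prove

$$\sum_{k=1}^{m/2-1}s_k(1-\eta^{2k})\ge0.\tag{8}$$

For $m=2$ the sum is empty. For $m=4$ we have $s_1=\alpha^4(1-4a\alpha)\ge0$.

Let $m\ge6$. The quotient $q_{2k+2}/q_{2k+1}$ decreases with $k$, so all positive $s_k$ precede all negative ones. The numbers $\lambda_k=(1-\eta^{2k})/k$ are nonnegative and nonincreasing. Hence the sum in (8) is at least $\lambda_{k_0}\sum_kks_k$, where $k_0$ is the last index with $s_k>0$, or 1 if there is none. It remains to show that $\sum_kks_k\ge0$.

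Put $P=m\alpha/2$ and $y=\delta^{m-1}$. Differentiating $(a+\alpha\eta)^m$ at $\eta=\pm1$ gives

$$\sum_{j\text{ even}}jq_j=P(1+y),\qquad\sum_{j\text{ odd}}jq_j=P(1-y).$$

Since $2w\le1+y$ and $2v\ge1-y$, we obtain

$$\begin{aligned}2\sum_kks_k&=P(1+y)-2w-\alpha^2\big(P(1-y)-v\big)\\&\ge P(1-\alpha^2)+y\Big[P(1+\alpha^2)-1-\frac{\alpha^2}2\Big]-\Big(1-\frac{\alpha^2}2\Big).\end{aligned}\tag{9}$$

The square bracket is positive because $P\ge3\alpha\ge3/2$.

If $\alpha\le5/6$, then (9) is at least $3\alpha(1-\alpha^2)-1+\alpha^2/2$. This expression is concave on $[1/2,5/6]$ and positive at both ends.

If $\alpha\ge5/6$, put $\tau=ma$. Then $P(1-\alpha^2)\ge3\tau/4$ and the square bracket is at least 2. Bernoulli's inequality gives $\delta^{(m-1)/2}\ge1-\tau$, so $y\ge\max(1-\tau,0)^2$. The first two terms of (9) therefore sum to at least

$$\frac{3\tau}4+2\max(1-\tau,0)^2\ge\frac34-\frac9{128}>\frac23>1-\frac{\alpha^2}2.$$

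This proves (7).

*Step 2.* We have $U_m(\xi)\le u\xi^2$ and $X_m(\xi)\le v\xi$. Together with (7), this bounds the left side of (6) minus its right side by

$$u\xi^2+w\eta^2-\alpha^2v\eta(\eta-\xi)-(u+w)\zeta^2=(\eta-\xi)(\ell_1\eta-\ell_2\xi),$$

where

$$\ell_1=w(1-\alpha^2)-\alpha^2(1-\alpha^m),\qquad\ell_2=u(1-a^2)-wa^2.$$

The identity uses $\eta-\zeta=a(\eta-\xi)$, $\zeta-\xi=\alpha(\eta-\xi)$ and $u+v=1-\alpha^m$. We must show that $\ell_1\eta\le\ell_2\xi$.

First, $\ell_2\ge0$. Indeed $w\le(1+\delta^2)/2=1-2a\alpha\le1-a^2$. Also $\alpha^{m/2}\le(1+\delta^{m/2})/2$ by convexity, whence $u\ge(1-\delta^{m/2})^2/4\ge a^2$.

If $m=2$, then $w=\alpha^2$ and $\ell_1=0$.

If $m\ge4$ and $a\le3/8$, then $\delta\ge1/4$, and

$$\alpha^2+\alpha^4\ge\frac5{16}+\frac{3\delta}4+\frac{5\delta^2}8\ge\frac{1+\delta^2}2\ge w.$$

Hence $\ell_1\le(1-\alpha^2)(w-\alpha^2-\alpha^4)\le0$.

Finally let $m\ge4$ and $a>3/8$, so that $\delta<1/4$. Since $\xi\ge\eta/2$, it suffices to prove $\ell_1-\ell_2/2\le0$. Put

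$$s=2a-\frac{a^2}2=\frac78-\frac{3\delta}4-\frac{\delta^2}8\ge\frac34-\frac\delta2.$$

Substituting the values of $u$ and $w$ gives

$$\ell_1-\frac{\ell_2}2=\Big[\frac{1+\delta^m}2\Big(\frac12-\delta\Big)-\alpha^2\Big]+\Big[\frac32\alpha^m-s(\alpha^m+a^m)\Big].$$

The first bracket is at most $-\delta+(\delta^m-\delta^2)/4\le-\delta$. The second is at most

$$\frac34(\alpha^m-a^m)+\frac\delta2(\alpha^m+a^m)\le\delta,$$

because $\alpha^m-a^m\le\delta(\alpha+a)^{m-1}=\delta$ and $\alpha^m+a^m\le2(5/8)^4<1/2$. □

**Lemma 2.** *Let $g$ be regular, and let $A,B\subseteq V$ have weights $a\in(0,1)$ and $b$. For at least one $T\in\{B,B'\}$,*

$$g(d(A\cap T))+g(d(A\cup T))\ge g(a)+K(a)\,b(1-b).\tag{10}$$

*Proof.* By the symmetry of $g$, the claim is unchanged when $A$ or $B$ is complemented. We may thus assume $a,b\le1/2$ and use the notation above. Write

$$d(A\cap B)=\frac{a(1-\xi)}2,\qquad d(A'\cap B)=\frac{\alpha(1-\eta)}2,\qquad\xi,\eta\in[-1,1].$$

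Then $\zeta=a\xi+\alpha\eta=1-2b\in[0,1]$. The two possible left sides of (10) are $(2-J_1)/4$ and $(2-J_2)/4$, where

$$J_1=f(\alpha+a\xi)+f(a-\alpha\eta),\qquad J_2=f(\alpha-a\xi)+f(a+\alpha\eta).$$

The claim becomes

$$\min(J_1,J_2)\le f(\alpha)+f(a)+K(a)\zeta^2.\tag{11}$$

Let $U=\sum_j\gamma_jU_{2j}$, and define $W,X,Y$ likewise. Then $U(1)+W(1)=K(a)$ and

$$J_{1,2}=f(\alpha)+f(a)+U(\xi)+W(\eta)\pm\big(X(\xi)-Y(\eta)\big).$$

Keep $\zeta$ fixed and move $(\xi,\eta)$ within $[-1,1]^2$. The derivative of $J_1$ with respect to $\xi$ is $a[f'(\alpha+a\xi)+f'(a-\alpha\eta)]$. It is nonnegative, since $f'$ is odd and increasing and the two arguments have a nonnegative sum. In the same way $J_2$ is nonincreasing. So $\min(J_1,J_2)$ is largest at a point where $J_1=J_2$, if there is one.

There is such a point in $[0,1]^2$. The functions $X$ and $Y$ are continuous and strictly increasing on $[0,1]$, and they agree at both ends. Hence $a\xi+\alpha\eta$ takes every value in $[0,1]$ along the curve $X(\xi)=Y(\eta)$. It is enough to prove (11) on this curve.

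We check the hypotheses of Lemma 1 there. Pairing the exponents $j$ and $m-j$, we get for $0\le r\le1$

$$X_m(r)-Y_m(r)=\sum_{j\text{ odd},\ j<m/2}\binom mj\big(a^j\alpha^{m-j}-\alpha^ja^{m-j}\big)\big(r^j-r^{m-j}\big)\ge0.$$

Thus $X\ge Y$, which gives $\xi\le\eta$. If $a>3/8$, then $2a\alpha>15/32$, and $\gamma_1\ge16/31$ implies

$$X(1)\le2a\alpha\gamma_1+\frac{1-\gamma_1}2\le4a\alpha\gamma_1.$$

Therefore $2a\alpha\gamma_1\eta\le Y(\eta)=X(\xi)\le\xi X(1)\le4a\alpha\gamma_1\xi$, so $\xi\ge\eta/2$.

Multiply (6) for $m=2j$ by $\gamma_j$ and sum over $j$. The term containing $X(\xi)-Y(\eta)$ vanishes. What remains is $U(\xi)+W(\eta)\le K(a)\zeta^2$, which is (11). □

**Theorem 2.** *If $g$ is regular and $A$ is a $g$-locally minimal cut of weight $a$, then*

$$R(A)\le\frac{h(a)}{K(a)}\,R^*.$$

*Proof.* Let $B$ be a minimum ratio-cut, of weight $b$, and take $T$ from Lemma 2. By (2), (3) and (10),

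$$C(B)\ge C(A\cap T)+C(A\cup T)-C(A)\ge Q(A)\,K(a)\,b(1-b).\tag{12}$$

Hence $R^*\ge Q(A)K(a)$. On the other hand $R(A)=Q(A)h(a)$, and $K(a)=U(1)+W(1)>0$. □

For $g(t)=t(1-t)$ we have $h=1$ and $K(a)=a^2+(1-a)^2\ge1/2$, which recovers the bound of [6]. The proof uses only (2) and $C\ge0$, so it also covers hypergraph cuts.

The next theorem shows that a single regular function can certify a lower bound for all balance functions. The comparison in its proof follows the Collatz–Wielandt argument for positive operators. The use of a four-node example, and its enlargement, follow [6].

**Theorem 3.** *Let $\varphi$ be a regular function whose associated functions satisfy $K\le\kappa h$ on $(0,1)$. For every balance function $g$ and every $0<\rho<1/\kappa$, some graph with equal node weights has a strictly $g$-locally minimal cut $A$ with $R(A)>\rho R^*$.*

*Proof.* We first allow positive rational weights. Let $M=\sup_{0<t<1}g(t)/\varphi(t)$.

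Suppose that $M<\infty$, and scale $g$ so that $M=1$. Given $\varepsilon>0$, choose a rational $a\in(0,1)$ with $g(a)\ge(1-\varepsilon)\varphi(a)$. Take a cycle on four nodes with weights $d_1=d_2=a/2$ and $d_3=d_4=(1-a)/2$, and capacities

$$c_{14}=c_{23}=\frac{g(a)}2,\qquad c_{12}=\varphi(d_1)-\frac{g(a)}2+\varepsilon,\qquad c_{34}=\varphi(d_3)-\frac{g(a)}2+\varepsilon.$$

These are positive, since concavity and symmetry give $\varphi(d_i)\ge\varphi(a)/2\ge g(a)/2$.

The cut $A=\{1,2\}$ has score 1. Each neighbor $S$ is a single node or the complement of one, and $C(S)=\varphi(d(S))+\varepsilon>g(d(S))$. So $A$ is strictly $g$-locally minimal. We have $R(A)\ge(1-\varepsilon)h(a)$, whereas

$$R(\{1,4\})=4(c_{12}+c_{34})\le K(a)+9\varepsilon\le(\kappa+9\varepsilon)h(a).$$

A small $\varepsilon$ gives the claim.

Suppose that $M=\infty$, and let $\Gamma=1+\max g$. Since $\varphi(t)\ge t(1-t)$, there is a rational $a\ne1/2$ with $g(a)/(a(1-a))>4\rho\Gamma$. Take a path on three nodes with weights $\min(a,1-a)$, $|a-1/2|$ and $1/2$, and capacities $c_{12}=g(a)$ and $c_{23}=\Gamma$. Let $A$ be whichever of $\{1\}$ and $\{2,3\}$ has weight $a$. Its score is 1, and all its neighbors have capacity at least $\Gamma$. So $A$ is strictly $g$-locally minimal, and $R(A)>4\rho\Gamma=\rho R(\{3\})$.

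To make the weights equal, replace each node by a clique of size proportional to its weight, with internal capacities greater than $\max g$. Attach the old edges to one representative of each clique. Every cut that splits a clique has score greater than 1, and the other cuts keep their capacities and weights. □

## 5 The Optimal Balance Function

Theorems 2 and 3 match when $K/h$ is constant. We now construct a regular function with this property.

**Theorem 4.** *There is a regular balance function $g^*$ with $\rho(g^*)=\rho^*$. It satisfies (1), and*

$$1.59\le\rho^*<1.6.$$

*For every balance function $g$ and every $0<\rho<\rho^*$, some graph with equal node weights has a strictly $g$-locally minimal cut of ratio greater than $\rho R^*$.*

*Proof.* Put $z=1-2t$, $\sigma_k=\sum_{j>k}\gamma_j$, $\gamma_0=\sigma_0$ and $\beta_{kj}=2\binom{2j}{2k}4^{-j}$. For a regular function,

$$h(t)=\sum_{k\ge0}\sigma_kz^{2k},\qquad f(t)+f(1-t)=\sum_{k\ge0}z^{2k}\sum_{j\ge1}\beta_{kj}\gamma_j.$$

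Consequently

$$K(t)-\kappa h(t)=\sum_{k\ge0}e_kz^{2k},\qquad e_k=\gamma_k-\sum_{j\ge1}\beta_{kj}\gamma_j-\kappa\sigma_k.\tag{13}$$

The $e_k$ are linear in $\gamma$, so their signs can be checked before normalizing to $\sigma_0=1$.

*Construction.* Fix $N\ge2$ and $\kappa\in[3/5,1]$. Set $\gamma_N=1$ and $\gamma_j=0$ for $j>N$. For $k=N-1,\dots,1$ define $\gamma_k$ by $e_k=0$, that is,

$$(1-\beta_{kk})\gamma_k=\sum_{j>k}(\beta_{kj}+\kappa)\gamma_j.\tag{14}$$

These numbers are positive and continuous in $\kappa$.

Consider $e_0=\sum_{j\ge1}(1-2\cdot4^{-j}-\kappa)\gamma_j$. It is negative at $\kappa=1$. At $\kappa=3/5$, the facts $\beta_{11}=1/2$ and $\beta_{1j}\le3/4$ give $\gamma_1\le2.7\sigma_1$, and so

$$e_0\ge-0.1\gamma_1+0.275\sigma_1>0.$$

Hence $e_0=0$ for some $\kappa_N\in(3/5,1)$. Take this value and normalize to $\sigma_0=1$.

By (14), $\gamma_k\ge\frac35\sigma_k$ for all $k\ge1$, and $\gamma_1\ge\frac65\sigma_1$. Therefore

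$$\sigma_k\le(5/8)^k,\qquad\gamma_1\ge6/11>16/31.$$

Choose a subsequence $N\to\infty$ along which $\kappa_N$ and every $\gamma_j$ converge. By dominated convergence the limit defines a regular function $g^*$ and a number $\kappa^*$ for which all $e_k$ vanish. Thus $K=\kappa^*h$.

Theorem 2 gives $\rho(g^*)\le1/\kappa^*$. Theorem 3 with $\varphi=g^*$ gives $\rho(g)\ge1/\kappa^*$ for every $g$, with examples of the stated kind. So $\rho^*=1/\kappa^*=\rho(g^*)$, and the equation $K=\kappa^*h$ is (1).

*Numerical bounds.* We use the following values of $512\beta_{kj}$.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ |
|---|---|---|---|---|---|
| $k=0$ | 256 | 64 | 16 | 4 | 1 |
| $k=1$ | 256 | 384 | 240 | 112 | 45 |
| $k=2$ | 0 | 64 | 240 | 280 | 210 |
| $k=3$ | 0 | 0 | 16 | 112 | 210 |
| $k=4$ | 0 | 0 | 0 | 4 | 45 |
| $k=5$ | 0 | 0 | 0 | 0 | 1 |

For the upper bound take $\kappa=5/8$ and $(\gamma_1,\dots,\gamma_5)=(203,48,19,8,11)$, with all later terms zero. Then

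$$512\,(e_0,\dots,e_5)=(101,65,234,138,49,5621),$$

and the other $e_k$ vanish. So the regular function

$$g_0(t)=\frac14\Big(1-\frac{203z^2+48z^4+19z^6+8z^8+11z^{10}}{289}\Big),\qquad z=1-2t,\tag{15}$$

has $\inf K/h>5/8$. By Theorem 2, $\rho^*\le\rho(g_0)<8/5$.

For the lower bound take $\kappa=100/159$, $(\gamma_1,\gamma_2,\gamma_3)=(306,71,28)$, and $\gamma_j=13(8/13)^{j-4}$ for $j\ge4$. After normalization this defines a regular function. For $k\ge4$ we have $\gamma_k=\frac58\sigma_k<\kappa\sigma_k$, so $e_k<0$. For $k\le3$ we drop the terms $j>5$ from the sum $\sum_j\beta_{kj}\gamma_j$, which can only increase $e_k$, and find:

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\sigma_k$ | 438.8 | 132.8 | 61.8 | 33.8 |
| $\gamma_k-\sum_{j=1}^5\beta_{kj}\gamma_j$ is at most | 275.94 | 83.08 | 38.61 | 21 |
| $\kappa\sigma_k$ is at least | 275.97 | 83.52 | 38.86 | 21.25 |

Hence $K\le\kappa h$, and Theorem 3 gives $\rho^*\ge1.59$. □

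**Corollary 1.** *For $g=g^*$, every strict local minimum of (4, 5) is the characteristic vector of a cut of ratio at most $\rho^*R^*$. No balance function has this property with a smaller factor. The polynomial (15) has it with a factor below $8/5$.*

This follows from Theorems 1 and 4.

Strictness cannot be dropped for any symmetric $g$, including $t(1-t)$. Take three nodes of equal weight, with $c_{13}=1$ and $c_{12}=c_{23}=\varepsilon$. All feasible vectors with $x_1<x_2<x_3$ have the same value, so they are local minima. Their positional cuts have $(1+\varepsilon)/(2\varepsilon)$ times the ratio of $\{2\}$. A slight asymmetry removes such ties.

**Theorem 5.** *For every $\rho>\rho^*$ there is a balance function with the following property. For every graph with rational capacities and positive rational weights, every positional cut of every local minimum of (4, 5), strict or not, has ratio at most $\rho R^*$.*

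*Proof.* Let $g(t)=(1+\varepsilon t)g^*(t)$. For distinct rationals $t,t'\in(0,1)$ and a rational $q$, at most one $\varepsilon>0$ satisfies $g(t)/g(t')=q$. We can therefore choose $\varepsilon$ arbitrarily small so that all these quotients are irrational.

Let $x$ be a local minimum with value $\mu$. If $\mu=0$, all its positional cuts have capacity zero, and we are done. Let $\mu>0$. Two distinct positional cuts would have distinct rational weights $t,t'\in(0,1)$. By Theorem 1, $g(t)/g(t')$ would be the quotient of their capacities, which is rational. So $x$ has a single positional cut $A$, and $A$ is $g$-locally minimal. Put $a=d(A)$.

Let $L$ be a Lipschitz constant of $\chi(t)=tg^*(t)$. For a set $T$ of weight $b$ we have

$$d(A\cap T)+\big(d(A\cup T)-a\big)=b,\qquad\big(a-d(A\cap T)\big)+\big(1-d(A\cup T)\big)=1-b.$$

Since $\chi(0)=\chi(1)=0$, it follows that

$$\chi(d(A\cap T))+\chi(d(A\cup T))-\chi(a)\ge-L\min(b,1-b)\ge-2Lb(1-b).$$

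Let $K$ and $h$ be the functions associated with $g^*$. Then (10), and hence (12), hold for $g=g^*+\varepsilon\chi$ with $K(a)-2\varepsilon L$ in place of $K(a)$. As $h\ge1$, we get

$$R^*\ge\mu(\kappa^*-2\varepsilon L)h(a),\qquad R(A)\le\mu(1+\varepsilon)h(a).$$

For small enough $\varepsilon$, independent of the graph, this gives $R(A)\le\rho R^*$. □

The same proof, applied to $(1+\varepsilon t)g_0(t)$ with any sufficiently small irrational $\varepsilon>0$, gives the factor $8/5$.

## 6 The Algorithm

The new constraint is asymptotically as cheap to evaluate as the old one. Number the nodes so that $x_1\le\dots\le x_n$, and put $D_i=d_1+\dots+d_i$ and $D_0=0$. Then

$$H_g(x)=\sum_ir_ix_i,\qquad r_i=g(D_{i-1})-g(D_i).$$

For concave $g$ the function $H_g$ is convex, and $r$ is a subgradient at $x$ [11]. With the polynomial (15), an iteration of the subgradient heuristic of [6] therefore still takes $O(|E|+n\log n)$ arithmetic operations. That heuristic has no proven convergence to a local minimum, and we have not tested it with the new constraint.

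For exact local search we can bound the number of moves. Start from any cut and move to a neighbor of least score, as long as this lowers the score.

**Theorem 6.** *Let $G$ be connected, with equal node weights and positive integer edge capacities of total $\Lambda$, and let $0<\varepsilon<1$. With $g=g^*$, the search visits a cut of ratio at most $\rho^*R^*/(1-\varepsilon)$ within $O(n\varepsilon^{-1}\log(n\Lambda))$ moves.*

*Proof.* Let $(1-\theta)Q(A)$ be the least score among the current cut $A$ and its neighbors. Let $B$ be a minimum ratio-cut, and put $a=d(A)$ and $b=d(B)$. The argument for (12) gives

$$C(B)\ge(1-\theta)Q(A)K(a)b(1-b)-\theta C(A).$$

We have $Q(A)K(a)=\kappa^*R(A)$, $C(A)\le R(A)/4$, $b(1-b)\ge1/(2n)$ and $\kappa^*\ge1/2$. Hence

$$R^*\ge\kappa^*R(A)\big(1-(n+1)\theta\big).$$

Until the required ratio is reached, every move thus has $\theta>\varepsilon/(n+1)$. All scores lie between 4 and $2n\Lambda$, and the bound follows. □

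Theorem 6 counts moves only. Each move requires optimizing over an exponentially large neighborhood.

## 7 Conclusions and Open Problems

Changing the balance function lowers the guarantee for locally minimal cuts from 2 to a constant $\rho^*\in[1.59,1.6)$, with the same moves and the same number of variables. This constant is optimal among continuous balance functions. For rational data with positive weights, a factor arbitrarily close to it holds for every local minimum of the corresponding continuous problem.

Our lower bound concerns one score, whose denominator depends only on the weight of a side. It leaves open whether a score using other information about the graph can do better with the same moves, and whether taking the best result of several balance functions can beat $\rho^*$. It would also be useful to learn whether the polynomial (15) improves the cuts found by subgradient methods in practice.
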